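# Degrees of Reliability in Inference from Theory-Laden Data

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that no method is guaranteed to settle some scientific question. A community may still hedge. It can have its members follow different methods, so that many of them find the truth however the world turns out. An individual can do the same by drawing a method by lot. When truth and evidence are the same for everyone, such hedging has an obvious limit: if a majority is always right, then following the majority is itself a reliable method.

Kelly and Glymour [6] study inquiry in which truth and evidence depend on a conceptual scheme that the scientist chooses. They distinguish three senses of convergence to the relative truth, according as the scientist must settle on a scheme, must settle on a truth value, or need settle on neither. They give conditions for solvability in each sense and prove that the senses differ.

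In their setting the appeal to the majority breaks down. Two scientists may give opposite answers and both be right. Moreover, to learn what a colleague would say next, one must adopt his scheme in order to get his data, and so risk an error of one's own. This suggests a question that their analysis does not raise. *When a relativistic problem cannot be solved, how nearly can it be solved?*

Call the best worst-case chance of drawing a successful method the *reliability* of the problem. For each finite number k ≥ 2 of schemes we prove the following.

1. If the reliability exceeds k/(k+1), then a single deterministic method solves the problem. This holds in all three senses and for any number of possible worlds.
2. The reliabilities that occur are exactly 1 and the real numbers in [1/3, k/(k+1)].
3. For any two such numbers p ≤ q, some problem has reliability p if the scientist must stabilize, and reliability q if he may have revolutions forever.

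The closest earlier work concerns probabilistic and team identification of programs and grammars (see [1], and [8] on aggregating learners). Pitt [9] showed that the critical probabilities for identifying functions in the limit are the numbers 1/n. Freivalds [2] found the sequence 2/3, 3/5, 4/7, … for one-shot identification. For languages, Jain and Sharma [4] found the threshold 2/3 and a further critical value 5/8. Meyer [7] obtained dense hierarchies by imposing monotonicity constraints on computable learners. In those models the learner's choices affect neither the data nor the truth. Here computability plays no role, there are only three truth values, and the whole hierarchy can be determined. Our aggregation method borrows its depth-first search through narrowing sets of schemes from the universal method of [6].

Section 2 gives the definitions. Section 3 reduces solvability with finite data sets to a combinatorial condition. Section 4 proves the first two results and Section 5 proves the third. Section 6 draws some morals. Two constructions are deferred to the Appendix.

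## 2. Notation and Definitions

### 2.1 Problems

We use the framework of [6], holding fixed the hypothesis s under investigation. The set of *schemes* is C = {1, …, k}, except in Section 4.4.

A *world* f (a world-in-itself, in [6]) assigns two things to each scheme c:

- a truth value tv(f, c) ∈ {T, F, U} for s;
- a set ev(f, c) of data, drawn from a fixed countably infinite set of strings other than s.

We assume that each ev(f, c) is nonempty, so that there is always a datum to present. A *problem* 𝓕 is a nonempty set of worlds.

Worlds f and g *agree on* Z ⊆ C if tv(f, c) = tv(g, c) for all c ∈ Z. A world is *constant* if its truth value is the same in every scheme.

### 2.2 Detectors and Presentations

A *conjecture* is a pair (c, b) of a scheme and a truth value. It is *correct* for f if b = tv(f, c). Let cor(f) be the set of the k conjectures correct for f.

A *detector* δ is any function from finite data sequences to conjectures. Its conjectures are numbered from 0, and each is followed by one datum, which is *read under* the scheme just conjectured. An infinite data sequence is a *presentation for* δ, f if

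- every datum read under c lies in ev(f, c), and
- if c is conjectured infinitely often, then every member of ev(f, c) is read under c.

### 2.3 Reliable Detection

A *stance* is a nonempty set of conjectures containing at most one for each scheme. Each sense of success has its *admissible* stances:

- for *detection simpliciter*, all stances;
- for *truth-stable detection*, those involving only one truth value;
- for *scheme-stable detection*, the singletons.

In each sense, a nonempty subset of an admissible stance is admissible.

δ *detects s in f* if, on each presentation for δ, f, its conjectures eventually remain within some admissible subset of cor(f). This restates the three definitions of [6]. A problem is *solvable* if one detector detects s in all its worlds.

### 2.4 Lotteries

A *lottery* is a Borel probability measure μ on the space of detectors, with the product topology. The set of detectors that detect s in f is coanalytic, and so is measurable in the completion of μ [5, 21.10]. The *reliability* of 𝓕 is

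  sup over μ of inf over f ∈ 𝓕 of μ{δ : δ detects s in f}.

We write ρ_sch(𝓕) ≤ ρ_tr(𝓕) ≤ ρ(𝓕) for the reliabilities in the scheme-stable, truth-stable and simple senses. A finite community is represented by the uniform lottery on its members.

Every reliability is at least 1/3, since one may choose b at random and conjecture (1, b) forever.

## 3. Coherence Lemmas

A problem is *tame* if all its data sets are finite. It is *small* if it is tame and has finitely many worlds. Define

  f ≤_Z g ⇔ ev(f, c) ⊆ ev(g, c) for all c ∈ C, with equality for all c ∈ Z.

A set G of worlds is *coherent* if each f ∈ G can be assigned a nonempty *zone* Z = Z(f) ⊆ C such that every g ∈ G with f ≤_Z g agrees with f on Z. The zone is *admissible* if the conjectures correct for f with schemes in Z form an admissible stance.

**Lemma 3.1:** A tame problem G is solvable in a given sense ⇔ G is coherent with zones admissible in that sense.

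**Proof:** ⇒ Let δ solve G. For f ∈ G, choose a presentation for δ, f, and let Z be the set of schemes conjectured infinitely often on it. This zone is admissible. If g ∈ G and f ≤_Z g, then the same sequence is a presentation for δ, g. The conjectures made on it are eventually correct for both worlds, so f and g agree on Z.

⇐ If the data read so far are, scheme by scheme, exactly the data of some f ∈ G, let δ take the first such f in a fixed order and cycle through its correct conjectures on Z(f). Otherwise let δ cycle through all the schemes.

In a world g ∈ G, the sets of data read eventually stop growing. The detector cannot then be in its second mode, for it would read all the data of g. So it cycles forever on Z = Z(f) for some f ∈ G. By the definition of a presentation, f ≤_Z g. Hence its eventual stance is correct for g. ■

So the reliability of a small problem is the largest p such that some random set of worlds, coherent with admissible zones, contains each world with probability at least p.

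The *sum* of countably many small problems is their union, after their data have been renamed to be disjoint.

**Lemma 3.2:** In each sense, the reliability of a sum is the infimum of the reliabilities of its summands, and some lottery attains it.

**Proof:** The infimum is clearly an upper bound. Conversely, choose optimal random coherent sets in the summands independently. Worlds of different summands are unrelated by ≤_Z, so the union is coherent with the same zones. Apply the detector of Lemma 3.1. Each of its conjectures depends on only finitely many of the choices, so this defines a lottery. ■

Say that p is *k-approachable* if for every η > 0 there is a small problem 𝓕 with k schemes and no constant world such that

  p ≤ ρ_sch(𝓕) ≤ ρ(𝓕) ≤ p + η.

A decreasing limit of k-approachable numbers is k-approachable. The exclusion of constant worlds will be used in Section 5.

**Lemma 3.3:** If p is k-approachable, then p and 1/(2−p) are (k+1)-approachable.

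**Proof:** Duplicating a scheme, with its data and truth values, does not change which sets are coherent in any sense. This handles p.

For the second claim, give every world of a small problem 𝓕 the value T and the data set {0} in a new scheme k+1. Add one world z, which has value F and data set {0} there. In each old scheme, z has value T, and its data are all the data occurring in 𝓕 together with one fresh datum. Call the result 𝓕⁺.

The set of all old worlds is coherent, with zone {k+1} throughout. For G ⊆ 𝓕, the set G ∪ {z} is coherent just in case G was coherent before. For if z is present, no old world can have the zone {k+1}, and deleting k+1 from its zone leaves a zone for the old problem. Conversely, old zones still work because of the fresh datum, and z may take the zone {1}.

Let r = ρ_sch(𝓕). With probability 1/(2−r), take z together with an optimal random subset of 𝓕. Otherwise take all the old worlds. Each world is included with probability at least 1/(2−r), so ρ_sch(𝓕⁺) ≥ 1/(2−r).

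Now suppose that a random coherent subset of 𝓕⁺ includes each world with probability at least u > 0. Conditional on including z, it omits each old world with probability at most (1−u)/u. So ρ(𝓕) ≥ 2 − 1/u. Hence ρ(𝓕⁺) ≤ 1/(2−ρ(𝓕)), and the claim follows by continuity. ■

## 4. Characterization Theorems

### 4.1 The Supermajority Theorem

**Theorem 4.1:** Fix any of the three senses. Let 𝓕 be any problem with k schemes. Suppose that a lottery μ detects s in each world of 𝓕 with probability greater than k/(k+1). Then 𝓕 is solvable in the same sense.

**Proof:** Suppose we are given an infinite data stream σ_c for each scheme c. Every detector has a *run* on these streams, in which its j-th visit to c is answered by the j-th entry of σ_c. Our detector δ* will treat the data it reads under c as an initial segment of σ_c, and will use them to follow the runs of other detectors.

A *node* is a sequence ν = ((P₁, t₁), …, (P_d, t_d)), where P₁ ⊋ … ⊋ P_d are admissible stances and t₁ ≤ … ≤ t_d are natural numbers. Thus d ≤ k. The *children* of a node are the nodes extending it by one pair, listed in some fixed order. Put P₀ = C × {T}. This stance is used only for reading data and imposes no restriction on P₁.

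Let A(ν) be the set of detectors whose runs obey the following restriction:

  for each i = 1, …, d, all conjectures numbered t_i or higher lie in P_i.

Let A(ν, n) be the set of those whose first n conjectures obey it. For d > 0, call ν *true* if μ(A(ν)) ≥ |P_d|/(k+1). Call it *refuted at n* if μ(A(ν, n)) < |P_d|/(k+1). The sets A(ν, n) decrease to A(ν), so ν is true just in case it is never refuted.

The set A(ν, n) is determined by

- the first t_i entries of σ_c for the schemes c of P_{i−1}, for i = 1, …, d, and
- the first n entries of σ_c for the schemes c of P_d.

To see this, follow a run until it violates the restriction or has made n conjectures. Suppose that conjecture number j < n obeys the restriction, and that exactly i of the numbers t₁, …, t_d are at most j. Then its scheme occurs in P_i, and it is answered by one of the first j+1 entries of that stream. Also j < t_{i+1} if i < d. So the entry is among those listed.

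**Definition of δ\*:** Call Explore on the empty node.

> Explore(ν), where ν has length d. For n = 1, 2, … do:
>
> (a) Make each conjecture in P_d, n times.
>
> (b) If d > 0 and ν is refuted at n, return.
>
> (c) If ν has an n-th child, with last pair (P, t), make each conjecture in P_d, t times, and call Explore on that child.

The data needed in (b) have always been read. Each pass makes a conjecture, so δ* is a total detector.

Fix f ∈ 𝓕 and a presentation for δ*, f. For each c, the data read under c either enumerate ev(f, c) or form a finite sequence that can be extended to such an enumeration. Take these enumerations as the streams σ_c. The run of any δ on them is a presentation for δ, f. Let S be the set of detectors that detect s in f, so that μ(S) > k/(k+1).

The first call never returns, and the depth of calls is bounded. So some call Explore(ν) never returns although all the calls it makes do return. Every child of ν is therefore refuted, and ν is true unless it is empty.

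Suppose that ν is empty. Partition cor(f) into its maximal admissible subsets. According to the sense in question, these are the whole set, its parts of constant truth value, or its singletons. Each run from S eventually stays within one part, and the sizes of the parts sum to k. So for some part Q, the probability of eventually staying in Q exceeds |Q|/(k+1). For large t the child ((Q, t)) is true, a contradiction.

So ν is true, with last stance P. Let Q = P ∩ cor(f), and suppose that Q ≠ P. Then

  μ(A(ν) ∩ S) > (|P| − 1)/(k+1) ≥ |Q|/(k+1).

Every run from A(ν) ∩ S eventually stays in Q. Hence Q is nonempty, and for large t the child of ν ending in (Q, t) is true. This is again a contradiction.

Thus P ⊆ cor(f). Once Explore(ν) has been called, δ* makes conjectures only in P. ■

### 4.2 Example: Five Right out of Eight

The following problem has two schemes. Each cell gives a truth value and a data set.

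| World | Scheme 1 | Scheme 2 | Members who may fail |
|---|---|---|---|
| a₁ | F / {1} | T / {0} | 3, 4, 5 |
| a₂ | U / {1} | T / {0} | 6, 7, 8 |
| b₁ | T / {2} | F / {0} | 2, 4, 5 |
| b₂ | U / {2} | F / {0} | 6, 7, 8 |
| c₁ | U / {1,2,4} | F / {0} | 1, 2, 4 |
| c₂ | U / {1,2,4} | T / {0} | 1, 3, 5 |
| z | T / {1,2,3} | U / {0} | 1, 2, 3 |
| z′ | T / {1,2,4} | F / {0,5} | 6, 7, 8 |

A scientist who succeeds in both a₁ and a₂ must settle there on (2, T). He can then be deceived in z and in c₁. Continuing in this way, one finds that a set is solvable, in any of the three senses, just in case it includes none of

  {a₁, a₂, z}, {a₁, a₂, c₁}, {b₁, b₂, z}, {b₁, b₂, c₂}, {c₁, c₂, z′}.

No two worlds meet all five triples. So every detector fails in at least three worlds, and the reliability is at most 5/8. The last column describes a community of eight that attains this value.

The example turns on the fact that z can first look like the a's or first look like the b's. The Appendix uses this device to produce arbitrary fractions.

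### 4.3 Degrees of Reliability Characterized

Let S_k = [1/3, k/(k+1)] ∪ {1}.

**Lemma A:** Every rational p ∈ (1/2, 2/3] is 2-approachable.

**Lemma B:** Every p ∈ [1/3, 1/2] is 2-approachable.

**Proofs:** See Appendix. ■

**Theorem 4.2:** Let k ≥ 2. In each of the three senses, the set of reliabilities of problems with k schemes is exactly S_k. For each p ∈ S_k, one countable, tame problem has reliability p in all three senses.

**Proof:** Every reliability lies in S_k, by Section 2.4 and Theorem 4.1. A problem with one world has reliability 1.

By Lemmas A and B and passage to decreasing limits, every member of [1/3, 2/3] is 2-approachable. The map p ↦ 1/(2−p) carries [1/3, k/(k+1)] onto [3/5, (k+1)/(k+2)], and these intervals overlap when k ≥ 2. So by Lemma 3.3 and induction, every p ∈ [1/3, k/(k+1)] is k-approachable. Take the sum of witnesses for η = 1, 1/2, 1/3, … and apply Lemma 3.2. ■

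In particular, the threshold in Theorem 4.1 is sharp. Also, when p is irrational, an optimal lottery exists but no finite community matches it.

### 4.4 When C is Infinite

With infinitely many schemes there is no threshold at all.

**Fact 4.3:** There is a problem with countably many schemes that is not solvable simpliciter, although some lottery truth-stably detects s in each world with probability 1.

**Proof:** Let C be the disjoint union of blocks I_n of size 2ⁿ. For each A ⊆ C that meets every block at most once, take a world with value F on A and T elsewhere. All data sets are {0}, so there is only one presentation.

At step n, conjecture T in a uniformly random scheme from I_n. In any world the chance of error at that step is at most 2⁻ⁿ. So with probability 1 there are only finitely many errors.

A deterministic solution must eventually say T, because A may be empty. It either visits one scheme infinitely often or visits infinitely many blocks. In either case some A makes it err infinitely often. ■

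## 5. Separation Results

Theorem 5 of [6] shows that endless revolution solves some problems that stable inquiry does not. We now determine exactly how large the advantage can be.

The plan is to divide the name of the actual world among the schemes, in the spirit of secret sharing [10]. Each share is a count that may always increase. A scientist who keeps visiting every scheme recovers the name, while one who abandons a scheme gains almost nothing.

**Lemma 5.1:** Let 𝓕 be a small problem with k ≥ 2 schemes, and let η > 0. There is a small problem 𝓕′ such that

(a) each world of 𝓕′ has the truth values of some world of 𝓕, and no two worlds of 𝓕′ have the same data in all schemes;

(b) ρ_sch(𝓕′) ≥ ρ_sch(𝓕);

(c) every subset of 𝓕′ that is coherent with all zones different from C has at most (ρ(𝓕) + η)|𝓕′| members.

**Proof:** Let B = {1, …, M}^k, ordered coordinatewise, and let L : B → 𝓕. Both M and L will be chosen below. For m ∈ B, obtain the world f_m from L(m) by adding fresh data ∗₁, …, ∗_j under each scheme c, where j = m_c. Let 𝓕′ = {f_m : m ∈ B}. Then (a) holds, and

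  f_m ≤_Z f_n ⇔ L(m) ≤_Z L(n), m ≤ n, and m_c = n_c for all c ∈ Z.

So if G ⊆ 𝓕 is coherent with singleton zones, then so is {f_m : L(m) ∈ G}. This gives (b).

For each nonempty Z ⊊ C, fix a coordinate outside Z. A *record* R assigns to each f ∈ 𝓕 and each such Z a set R(f, Z) ⊆ B that is closed upward in that coordinate. Such a set is determined by one threshold on each of M^(k−1) lines. So there are at most (M+1)^N records, where N = |𝓕|·2^k·M^(k−1).

For a record R and n ∈ B, let G(R, n) be the set of all g ∈ 𝓕 such that

(i) n ∈ R(g, Z) for some Z, and

(ii) g agrees with f on Z whenever n ∈ R(f, Z) and f ≤_Z g.

This set is coherent, with the zones supplied by (i). It does not depend on L.

By the minimax theorem for finite games, there is a probability distribution π on 𝓕 that gives every coherent set weight at most ρ(𝓕). Choose the values L(n) independently according to π. For a fixed R, the M^k events "L(n) ∈ G(R, n)" are independent, and each has probability at most ρ(𝓕). By Hoeffding's inequality [3], the chance that more than (ρ(𝓕) + η)M^k of them occur is at most exp(−2η²M^k). For large M, this bound times the number of records is less than 1. Fix an L such that, for every record, at most (ρ(𝓕) + η)M^k of the events occur.

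Now let H ⊆ 𝓕′ be coherent with zones different from C. Put n into R(f, Z) just in case some f_m ∈ H has zone Z and satisfies

  L(m) = f, m ≤ n, and m_c = n_c for all c ∈ Z.

This defines a record. Suppose that f_n ∈ H. Then L(n) satisfies (i), by taking m = n. If m witnesses n ∈ R(f, Z) and f ≤_Z L(n), then f_m ≤_Z f_n, so these two worlds agree on Z. Thus L(n) satisfies (ii) as well. Hence L(n) ∈ G(R, n) for every f_n ∈ H, which proves (c). ■

**Theorem 5.2:** Let k ≥ 2. There is a problem with k schemes satisfying

  ρ_sch = ρ_tr = p and ρ = q

if and only if p, q ∈ S_k and p ≤ q.

**Proof:** Necessity follows from Theorem 4.2, and the case p = 1 is trivial.

Let p < 1. Take a witness 𝓕 to the k-approachability of p with error η, and form 𝓕′. By (a), all of 𝓕′ is coherent with zone C throughout, so ρ(𝓕′) = 1. No world of 𝓕′ is constant, so C is never an admissible zone for truth-stable detection. By (b) and (c),

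  p ≤ ρ_sch(𝓕′) ≤ ρ_tr(𝓕′) ≤ p + 2η.

Take the sum of these problems for η = 1, 1/2, 1/3, …. If q < 1, include among the summands a sequence of witnesses to the approachability of q. Apply Lemma 3.2. ■

**Corollary 5.3:** For each k ≥ 2, some problem is truth-stably solvable and has ρ_sch = 1/3, although all its worlds are constant.

**Proof:** Let 𝓕 consist of three constant worlds with the same data and different truth values, so that ρ(𝓕) = 1/3. Take the sum of the problems 𝓕′ as η tends to 0. By (a), it is coherent with zone C throughout, and this zone is now admissible for truth-stable detection. Singleton zones differ from C, so (c) gives ρ_sch = 1/3. ■

## 6. Conclusion

Three morals may be drawn.

First, relativism gives methodological pluralism a real advantage, with a sharp limit. A community can guarantee that k out of every k+1 members find their own truths, on a question that no single method can settle. If it guarantees any larger share, one scientist could have done the whole job.

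Second, below that limit there are no privileged degrees of success. Two schemes already yield a continuum of them.

Third, the freedom to have revolutions forever can be worth the entire difference between guessing and certainty. By Corollary 5.3 this is so even when truth is absolute and only the data are theory-laden.

Some questions remain. We have not determined which triples (ρ_sch, ρ_tr, ρ) occur when the first two entries differ. We have also followed [6] in crediting a method with success in a world only when it succeeds on every presentation. One might instead fix the data streams before the lot is drawn. The proof of Theorem 4.1 applies to that notion too, but Lemma A exploits differences in the order of the data, so the set of reliabilities may change.

## Appendix

### Proof of Lemma A

Put ε = 1 − p and α = 1 − 2ε. These are rational, and 0 < α ≤ ε. We construct a small problem, without constant worlds, whose reliability is exactly 1 − ε in all three senses.

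**Networks.** A *network* is a finite tree with oriented edges, whose vertices are colored by the schemes 1 and 2 so that adjacent vertices differ. It comes with a relation "e *feeds* u" between edges, which may hold only when the head of e is the tail of u.

Write J ≺ K if some edge with tail J feeds some edge with head K. Let ≼ be the reflexive, transitive closure of ≺, and let X(K) = {J : J ≼ K}. Each edge carries one or two worlds. Under scheme c, their data set is X(K), where K is the endpoint of color c. There are two kinds of edge.

- A *fork* carries two worlds. In the scheme of its head they share a truth value, the *exit value*. In the scheme of its tail they take the two remaining values.
- A *single* carries one world. Its value in the scheme of its tail is called the value of the single. In the other scheme it takes any different value.

No world is constant. A world g *attacks* a fork e if e feeds the edge of g and, in the scheme of the head of e, the value of g differs from the exit value of e.

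**Lemma A.1:** A coherent set never contains both worlds of a fork together with an attacker of that fork. Every set that avoids such triples is coherent with singleton zones.

**Proof:** We have X(J) ⊆ X(K) just in case J ≼ K, and then there is a directed path from J to K. In particular, X is injective.

Let f and g lie on distinct edges e and u. Then f ≤_{c} g, for the singleton zone {c}, says that e and u share their endpoint V of color c and that J ≼ K for their other endpoints. The only path from J to K passes through V. So the relation holds just in case c is the color of the head of e and e feeds u.

If a coherent set contains both worlds of a fork, their zones can only be the scheme of its head. So the set contains no attacker. Conversely, suppose that G avoids the triples. Where both worlds of a fork lie in G, give them the scheme of its head as their zone. Give every other world of G the scheme of its tail. By the preceding paragraph, these zones work. ■

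**Assignments.** All subsets of [0, 1) below are finite unions of half-open intervals, and |·| is length. An *assignment* gives each world g a set S_g ⊆ [0, 1), to be thought of as the lots that fail in g. For a fork e with worlds a and b, put

  Y_e = [0, 1) − (S_a ∪ S_b).

We require that Y_e ⊆ S_g whenever g attacks e. The assignment has *tolerance* ε if |S_g| ≤ ε for all g. Note that

  |Y_e| = 1 − |S_a| − |S_b| + |S_a ∩ S_b|.  (1)

By Lemmas 3.1 and A.1, it suffices to build a network whose least possible tolerance is ε.

A *device* is a network with some distinguished forks, its *outputs*, whose heads are leaves. It has *yield* y, where α ≤ y ≤ ε, if

(i) some assignment of tolerance ε has |Y_e| = y for every output e, and

(ii) every assignment of some tolerance less than ε has |Y_e| > y for some output e.

Suppose that a device has just one output. By rearranging intervals, the set Y_e in (i) can be made any prescribed set of length y. By permuting truth values, the output can be given any exit value.

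A lone fork has yield α, by (1). We increase the yield by two operations.

**Lemma A.2 (Addition):** If a device with one output has yield y, and y + α ≤ ε, then some device with one output has yield y + α.

**Proof:** Let the old output e feed a new fork with the same exit value, and make this fork the output. Both its worlds a and b attack e, so Y_e ⊆ S_a ∩ S_b. Now (ii) follows from (1). For (i), take S_a and S_b of length ε with intersection Y_e. This is possible because y ≤ ε < 1/2. ■

**Lemma A.3 (Ring):** Suppose that a device with one output has yield y = ε − γ. Let λ = D/m, for integers D ≥ m ≥ 1, and suppose that

  λγ ≤ α ≤ (1 + λ)γ.

Then some device with D outputs has yield α + y − λγ.

**Proof:** Take 2D copies of the device, with outputs e_j indexed by the integers modulo 2D. Give e_j the exit value T for 0 ≤ j < D, and F otherwise. Identify the heads of all the e_j. From this vertex draw the following edges to new leaves:

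- for each j, a single of value U, fed by e_j, …, e_{j+m};
- for each 0 ≤ j < D, a fork u_j with exit value U, fed by e_j and e_{j+D}.

The u_j are the new outputs. Each new single attacks all the forks that feed it. One world of u_j attacks only e_j, and the other attacks only e_{j+D}. Write Y_j for the set associated with e_j. The hypotheses give y − λγ ≥ 0 and α + y − λγ ≤ ε, so the proposed yield lies in [α, ε].

(i) Choose disjoint sets I, K₀, …, K_{2D−1}, E, E′ with

  |I| = y − λγ, |K_j| = γ/m, |E| = |E′| = γ.

Their total length is 2ε − |I|, which is less than 1. Arrange the assignments in the copies so that

  Y_j = I ∪ K_j ∪ … ∪ K_{j+D−1}.

This set has length y. The union Y_j ∪ … ∪ Y_{j+m} has length y + γ = ε. Assign it to the j-th single. Assign Y_j ∪ E and Y_{j+D} ∪ E′ to the corresponding worlds of u_j. These two sets have length ε and intersection I. By (1), the set associated with u_j has length α + y − λγ.

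(ii) We first show that any sets Y_j satisfy

  Σ_j |Y_{j+D} − Y_j| ≤ λ Σ_j |(Y_j ∪ … ∪ Y_{j+m}) − Y_j|.  (2)

Fix a point of [0, 1). If it lies in all of the Y_j or in none, it contributes to neither side. Otherwise, the indices j for which it lies outside Y_j fall into maximal cyclic runs. A run of length ℓ contributes at most min(ℓ, D) terms to the left sum, and exactly min(ℓ, m) terms to the right sum. Since min(ℓ, D) ≤ λ·min(ℓ, m), integration gives (2).

Now take an assignment of tolerance less than ε. Each Y_j has length greater than y. Each union Y_j ∪ … ∪ Y_{j+m} has length less than ε, because of the singles. So by (2), some j has |Y_{j+D} − Y_j| < λγ, and therefore |Y_j ∩ Y_{j+D}| > y − λγ. Apply (1) to the output fed by these two forks. ■

**Completion of the proof.** Call γ = ε − y the *gap* of a device. Start with a lone fork, and apply Lemma A.2 until 0 ≤ γ < α.

While γ > α/2, apply Lemma A.3 with D = m = 1. This keeps a single output and replaces γ by 2γ − α. It doubles the positive number α − γ, so after finitely many steps we have 0 ≤ γ ≤ α/2.

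If γ > 0, apply Lemma A.3 once more, with the rational number λ = α/γ − 1 ≥ 1. The new gap is (1 + λ)γ − α = 0.

We now have a device of yield ε. Let each output feed a new single that attacks it. By (i), the resulting network has an assignment of tolerance ε. By (ii), it has none of smaller tolerance. ■

### Proof of Lemma B

For i ≥ 0 define

  r_i = ⌈(i+1)/p⌉ − ⌈i/p⌉, w_i = p⌈i/p⌉ − i.

Then r_i ∈ {2, 3}, 0 ≤ w_i < p, and w_{i+1} = w_i + r_i·p − 1.

**The problem.** There are stages i = 0, …, N−1. Stage i has r_i worlds, all with the same data, and a *marked* conjecture o_i = (c, x) with x ∈ {T, F}. Begin with o₀ = (1, T). Let c′ be the scheme other than c, and let x′ be the other member of {T, F}. We describe a world by its values in c and c′, in that order.

- If r_i = 2, the worlds are (x′, x) and (U, x), and o_{i+1} = (c′, x).
- If r_i = 3, the worlds are (x′, x), (x′, U) and (U, x′), and o_{i+1} = (c, x′).

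Stage 0 has data {0} in both schemes. Stage i+1 has the data of stage i, with one fresh datum added in the scheme other than that of o_{i+1}.

No world is constant. The conjecture o_i is wrong in every world of stage i. The first two worlds of the stage share only the correct conjecture o_{i+1}. The third world, if present, disagrees with both of them everywhere.

**Upper bound.** Let G be coherent. Put d₀ = 0. Put d_{i+1} = 1 if G contains the first two worlds of stage i, and d_{i+1} = 0 otherwise.

If d_i = 1, the two worlds in question have the scheme of o_i as their zone, so G contains no world of stage i. Also, G cannot contain the third world of a stage together with another world of that stage. Hence G contains at most 1 + d_{i+1} − d_i worlds of stage i, and at most N + 1 worlds in all. There are ⌈N/p⌉ worlds. So ρ ≤ p(N+1)/N.

**Lower bound.** Define a distribution μ_i on conjectures as follows, where o_i = (c, x).

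| | (c, x) | (c, x′) | (c, U) | (c′, x) | (c′, x′) | (c′, U) |
|---|---|---|---|---|---|---|
| r_i = 2 | w_i | p − w_{i+1} | p − w_{i+1} | w_{i+1} | 0 | 0 |
| r_i = 3 | w_i | w_{i+1} | 0 | p − w_{i+1} | p | p − w_{i+1} |

Each row sums to 1. For each world of stage i, the correct conjectures have total probability p.

We claim that for i ≥ 1, μ_i ≥ μ_{i−1} on the three conjectures with scheme c. Both distributions give o_i the weight w_i. If r_{i−1} = 2, then μ_{i−1} has no other weight in scheme c. If r_{i−1} = 3, its only other weight there is w_{i−1}, on (c, x′). In that case there are two possibilities.

- If r_i = 3, then w_{i+1} ≥ w_{i−1}, because 3p ≥ 1.
- If r_i = 2, then w_{i−1} + w_{i+1} = 2w_i − p < p, so p − w_{i+1} ≥ w_{i−1}.

This proves the claim.

We can therefore pass from μ_{i−1} to μ_i by leaving the weight in scheme c where it is and redistributing the rest. This gives a random sequence of conjectures q_i, with distributions μ_i, such that q_i = q_{i−1} whenever stage i adds no datum in the scheme of q_{i−1}.

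Let G contain those worlds of each stage i for which q_i is correct, and give them the scheme of q_i as their zone Z. Suppose that f, g ∈ G lie at stages i and j, and that f ≤_Z g. Then j ≥ i, and no datum has been added in that scheme between the two stages. So q_j = q_i, and f and g agree on Z.

Thus G is coherent with singleton zones, and it contains each world with probability p. So p ≤ ρ_sch ≤ ρ ≤ p(N+1)/N, where N may be as large as we please. ■
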